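# When Does Fair Model-Based Clustering Recover Clusters That Are Already Fair?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Model-based Clustering (FMC) maximizes a mixture likelihood subject to a bound on the Gap, the difference between the cluster proportions of the sensitive groups. We study FMC when fairness should cost nothing: the data follow an isotropic Gaussian mixture in $\mathbb R^d$ and are independent of the sensitive attribute. Suppose that the Gap must vanish on $n$ data points, and let $L$ be the longest edge of a minimum spanning tree of the true centers. We prove that, as $d\to\infty$, FMC is consistent if and only if
$$\big(L-\sqrt{8\log d}\big)_+\,\min\big\{1,\;L\,n^{1/4}d^{-1/2}\big\}\to0 .$$
Thus better separation and more data can each destroy consistency. For large $n$, we also determine the loss in log-likelihood to first order. It is the value of a $K$-means problem with a connectivity constraint.

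## Introduction

Fair clustering asks that all sensitive groups be spread over the clusters in the same proportions (Chierichetti et al. 2017). Most algorithms achieve this by optimizing one assignment for each data point. Park et al. (2026) proposed FMC, which instead assigns points by the posterior probabilities of a finite mixture. Its number of parameters does not grow with the sample size, and the authors tune it down to a Gap of nearly zero.

This economy raises a question. Even identically distributed groups differ in their cluster counts by about $\sqrt n$ points. Free assignments remove this imbalance by moving a vanishing fraction of the data, without touching the centers. FMC has to remove it by changing the mixture. *If the population is already fair, does an exactly fair FMC find the true clusters?*

The aim of this study is to answer this question for the isotropic Gaussian mixture, the model in the main experiments of Park et al. Our contributions are the following.

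- We give a necessary and sufficient condition for consistency, for any fixed numbers of clusters and groups. It locates the critical separation to within an additive $o(1)$ and gives the exact order of the critical sample size.
- For large samples, we find the first-order price of fairness, including its constant. For two clusters it has a closed form.
- We show how a mixture can become exactly fair by using noise coordinates as a proxy for the sensitive attribute.

## Review of Existing Results

Earlier work falls into three categories.

(1) Assignment-based methods (Bera et al. 2019; Kim et al. 2025; Lee et al. 2026) and the Bayesian mixture of Lee, Kim, and Kim (2025) keep assignment variables for individual points, so our question does not arise for them. For FMC, Park et al. (2026) bound the error of a sub-sampled Gap and study convergence to stationary points. They do not compare the estimator with the true mixture.

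(2) Guarantees for learning under empirical constraints usually allow a tolerance above the sampling error (Woodworth et al. 2017; Agarwal et al. 2018). The closest result is that of Lew, Bonalli, and Pavone (2022). They show by examples that sampled equality constraints can be infeasible, and they prove consistency in fixed dimension with tolerance $n^{-1/2+\gamma}$. So the possibility of failure is known. We work at and below the sampling error, where those guarantees do not apply, and determine when FMC fails and by how much.

(3) Attribute-blind fair learners can exploit proxies (Lipton, McAuley, and Chouldechova 2018), and interpolation can defeat fairness penalties (Wald et al. 2023). In our setting the population contains no proxy, and there are far more data than parameters.

Our threshold also has a classical analogue. In low dimension, recovering all $N$ labels requires a *smallest* separation of about $\sqrt{8\log N}$ or more (Chen and Yang 2021; Ndaoud 2022). Here $d$ replaces $N$, the longest tree edge replaces the smallest separation, and the inequality is reversed.

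## Finite Mixture Models with a Fairness Constraint

### Assignment Map and Gap

Fix $K\ge2$ clusters and $M\ge2$ groups. For $\Theta=(\pi,\mu_1,\dots,\mu_K,\sigma)$, the density and the assignment map are
$$f_\Theta(x)=\sum_{k=1}^K\pi_k\,\mathcal N(x;\mu_k,\sigma^2I_d),\qquad \psi_k(x;\Theta)=\frac{\pi_k\,\mathcal N(x;\mu_k,\sigma^2I_d)}{f_\Theta(x)} .$$
The log-likelihood is $\ell(\Theta)=\sum_{i=1}^N\log f_\Theta(x_i)$.

The Gap is computed on $n\le N$ distinct data points, so both full-sample and sub-sampled FMC are covered. Let $I_s$ index those in group $s$, let $n_s=|I_s|$, and let $\mathbb P_s$ denote the average over $I_s$. Put
$$\Delta(\Theta)=\max_{k,s,s'}\big|\mathbb P_s\psi_k(\cdot;\Theta)-\mathbb P_{s'}\psi_k(\cdot;\Theta)\big| .$$
This is the Gap of Park et al. when $M=2$, and is within a constant factor of their multi-group version otherwise.

For constants $\xi,\zeta\in(0,1)$, let
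$$\Phi=\{\Theta:\ \pi_k\ge\xi\text{ and }\|\mu_k\|\le d\text{ for all }k,\ \ \zeta\le\sigma\le1/\zeta\}.$$
A parameter $\Theta\in\Phi$ is *feasible* if $\Delta(\Theta)\le\varepsilon$. Any parameter with equal means is feasible. The FMC estimator $\hat\Theta$ is any feasible maximizer of $\ell$.

### Fair Data

All limits are taken as $d\to\infty$. The true centers, $N$, $n$ and $\varepsilon$ may depend on $d$. We assume the following throughout, for a constant $c_0>0$.

- The data are i.i.d., with $x_i=\mu^*_{Z_i}+\eta_i$, where $Z_i\sim\mathrm{Categorical}(\pi^*)$ and $\eta_i\sim\mathcal N(0,I_d)$ are independent. We write $\Theta^*=(\pi^*,\mu^*,1)$.
- The weights are fixed, with $\pi_k^*>\xi$. The centers satisfy $\|\mu_k^*\|\le d/2$ and $\|\mu_k^*-\mu_l^*\|\ge c_0$ for $k\ne l$.
- The sets $I_s$ are independent of the data, and we condition on them.
- We have $n\to\infty$, $n_s\ge c_0n$, and $N/(d\log d)\to\infty$. There is no upper bound on $n$ or $N$.

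Let $\operatorname{dist}(\Theta,\Theta^*)$ be the minimum over relabelings of
$$|\sigma-1|+\max_k\big(\|\mu_k-\mu_k^*\|+|\pi_k-\pi_k^*|\big).$$
An estimator is *consistent* if this distance tends to zero in probability.

The unconstrained maximizer is consistent by Lemma 8 in the Appendix. So is FMC when $\varepsilon\sqrt n\to\infty$, since $\Theta^*$ is then feasible with probability tending to one (w.h.p.). We study the remaining tolerances, which include $\varepsilon=0$.

## Learning a Fair Mixture from Fair Data

### Consistency

Let $L$ be the length of the longest edge of a Euclidean minimum spanning tree of $\mu_1^*,\dots,\mu_K^*$. Define
$$r=\sqrt{2\log d},\qquad \Gamma=(L-2r)_+\,\min\{1,\;L\,n^{1/4}d^{-1/2}\}.$$
All proofs are in the Appendix.

**Theorem 1.** *Let $\varepsilon=O(n^{-1/2})$. Then $\hat\Theta$ is consistent if and only if $\Gamma\to0$.*

*Moreover, suppose that $\varepsilon=o(n^{-1/2})$ and $\liminf\Gamma>0$. Then for every sequence $\rho\to0$, w.h.p. no feasible parameter lies within distance $\rho$ of $\Theta^*$.*

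The second statement concerns the feasible set, so changing the objective or the optimizer cannot help. For $L=a\sqrt{8\log d}$ with a constant $a$, the theorem reads as follows.

| | $n=o(d^2/\log^4d)$ | $n=\Omega(d^2/\log^4d)$ |
|---|---|---|
| $a\le1$ | consistent | consistent |
| $a>1$ | consistent | inconsistent |

For example, when $a>1$, exactly fair FMC recovers the mixture from $N=n=d^{3/2}$ points and fails with $N=n=d^3$ points. The criterion involves $n$ and not $N$. Hence sub-sampling the Gap, introduced to save computation, can restore consistency.

### The Price of Fairness

We now work at the critical scale. Let $\mu_k^*=rc_k^*$ for fixed distinct points $c_k^*\in\mathbb R^K\subset\mathbb R^d$, and put $\kappa(y)=\min_k\|y-c_k^*\|^2$.

**Definition 2.** Let $c=(c_1,\dots,c_{K'})$, with $1\le K'\le K$, be points in a Euclidean space containing $\mathbb R^K$. Join $j$ and $l$ by an undirected *link* if there is a point $y$ such that $c_j$ is a nearest point of $c$ to $y$ and
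$$\kappa(y)+2\big(\|y-c_l\|^2-\|y-c_j\|^2\big)\le1. \tag{1}$$
Call $c$ *linked* if the resulting graph is connected. Define
$$\operatorname{cost}(c)=\sum_k\pi_k^*\min_j\|c_k^*-c_j\|^2,\qquad V=\inf\{\operatorname{cost}(c):c\text{ is linked}\}.$$

For instance, two centers are linked if their Voronoi cells meet within distance one of some $c_k^*$. The second term in (1) accounts for the softness of the assignment map.

**Theorem 3.** *Let $n\ge d^2\log^3d$ and $\varepsilon=o(n^{-1/2})$. Then*
$$\frac{\max_\Phi\ell-\ell(\hat\Theta)}{N\log d}\to V\quad\text{in probability.}$$

**Corollary 4.** *If in addition $K=2$, then*
$$\frac{\max_\Phi\ell-\ell(\hat\Theta)}N=\frac{\pi_1^*\pi_2^*}2\big(L-\sqrt{8\log d}\big)_+^2+o_P(\log d).$$

For comparison, fitting a single isotropic Gaussian loses $\pi_1^*\pi_2^*L^2/2$ per point to first order. So for $L=a\sqrt{8\log d}$ with $a>1$, FMC gives up a fraction $(1-1/a)^2$ of the whole benefit of clustering to remove a Gap of order $n^{-1/2}$.

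### How a Mixture Becomes Exactly Fair

Informally, moving a center by $\rho$ along the average noise of $m$ chosen points changes their log-odds by about $\rho\sqrt{d/m}$. This can be used in two ways.

- If a fraction $p$ of the data lies near a boundary, a small change for all of these points moves a mass of about $\rho\sqrt{pnd}$. This can exceed $\sqrt n$ when $p\gg1/d$, which explains the radius $r$.
- If $n$ is small, one can instead flip about $\sqrt n$ points outright.

The next definition makes the two cases precise. Here $P$ is the law of $(x,Z)$.

**Definition 5.** Let $\Theta^0=(\pi^*,\nu_1,\dots,\nu_K,1)$ be a deterministic sequence of parameters, and write $\psi_j=\psi_j(x;\Theta^0)$. An arc $j\to l$, with $j\ne l$, is *adjustable* if there are sequences $p>0$ and $\Lambda\ge1$ such that one of the following holds.

(a) $P\{\psi_j\ge e^{-\Lambda},\ \psi_l\ge e^{-\Lambda}\}\ge p$, with $pe^{-\Lambda}\sqrt n\to\infty$ and $pe^{-2\Lambda}d\to\infty$.

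(b) $P\{\psi_j\ge\xi/3,\ \psi_l\ge e^{-\Lambda}\}\ge p$, with $p\sqrt n\to\infty$ and $\Lambda^2\sqrt n/d\to0$.

**Proposition 6.** *Suppose that the adjustable arcs form a strongly connected graph on $[K]$. Then there is a sequence $\rho\to0$ such that, w.h.p., moving each center of $\Theta^0$ by at most $\rho$ gives a parameter with $\Delta=0$.*

## Discussion

A parametric assignment map can pay a large price for a small chance imbalance. The price is set by the widest empty region between clusters, and it persists at arbitrarily large sample sizes. On fair data it is avoided by a tolerance well above $n^{-1/2}$.

Our results are asymptotic in $d$. They concern the global maximizer, the soft Gap used in training, and a common isotropic covariance. Richer covariance models, categorical mixtures and a growing number of groups remain open.

# Appendix

In inequalities, $c$ and $C$ are positive constants that do not depend on $d$, and $d$ is taken large. We write $\psi_T=\sum_{j\in T}\psi_j$.

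## Auxiliary Definitions & Lemmas

The set $\Phi$ is convex and has dimension and diameter $O(d)$. Differentiation shows that $\log f_\Theta(x)$ and $\psi_T(x;\Theta)$ are Lipschitz in $\Theta\in\Phi$ with constant
$$F(x)=C(d^2+\|x\|^2),\qquad\text{and}\qquad \|F\|_{L^2(P)}=O(d^2). \tag{2}$$

**Lemma 7** (maximal inequality). *Let $P$ be any law and let $\mathbb P_s$ average over $n_s$ i.i.d. draws from it. Let $g_\theta$, $\theta\in\Xi\subset\mathbb R^q$, satisfy $|g_\theta|\le1$, $Pg_\theta^2\le\delta^2\le1$ and $|g_\theta-g_{\theta'}|\le F\|\theta-\theta'\|$. Put $v=q\log(2+\operatorname{diam}(\Xi)\|F\|_{L^2(P)}/\delta)$. Then, for a universal $C$,*
$$\mathbb E\sup_\theta\sqrt{n_s}\,|\mathbb P_sg_\theta-Pg_\theta|\le C\big(\delta\sqrt v+v/\sqrt{n_s}\big).$$

This follows from van der Vaart (1998, Lemma 19.36), because the Lipschitz brackets of his Example 19.7 give a bracketing integral of order at most $\delta\sqrt v$.

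**Lemma 8** (likelihood). *Let $\tilde\Theta\in\Phi$ depend on the data.*

*(i) If $\tilde\Theta$ is consistent, has weights $\pi^*$ and has $\sigma=1$, then $\ell(\tilde\Theta)\ge\ell(\Theta^*)-o_P(N)$.*

*(ii) If $\ell(\tilde\Theta)\ge\ell(\Theta^*)-o_P(N)$, then $\tilde\Theta$ is consistent.*

*Proof.* (i) Write the centers as $\mu_k^*+u_k$. By Jensen's inequality,
$$\log\frac{f_{\tilde\Theta}(x)}{f_{\Theta^*}(x)}\ge\sum_k\psi_k(x;\Theta^*)\Big(u_k\cdot(x-\mu_k^*)-\tfrac12\|u_k\|^2\Big).$$
The vector $\psi_k(x;\Theta^*)(x-\mu_k^*)$ has mean zero and expected squared norm at most $d$. Its sample mean therefore has norm $O_P(\sqrt{d/N})$, and (i) follows.

(ii) Fix $\gamma>0$. We claim that $\int\sqrt{f_\Theta f_{\Theta^*}}\le e^{-c}$ whenever $\Theta\in\Phi$ and $\operatorname{dist}(\Theta,\Theta^*)\ge\gamma$. Otherwise the total variation distance tends to zero along a sequence of such parameters.

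For each $k$, translate by $-\mu_k^*$ and project onto a $2K$-dimensional space containing all centers, identified with $\mathbb R^{2K}$. Pass to a subsequence on which $\pi$ and $\sigma$ converge and every translated center converges or escapes to infinity. The vague limits of the two laws coincide.

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins 1968). Hence $\sigma\to1$, and the components with $\|\mu_j-\mu_k^*\|\to0$ have limiting total weight $\pi_k^*$. This holds for each of $K$ separated true centers, and there are only $K$ components. So $\operatorname{dist}(\Theta,\Theta^*)\to0$, a contradiction.

We finish by the usual net argument (see Wong and Shen 1995). Markov's inequality for the square root of the likelihood ratio gives $\Pr\{\ell(\Theta)\ge\ell(\Theta^*)-cN\}\le e^{-cN/2}$. The set $\{\operatorname{dist}\ge\gamma\}$ has a $d^{-3}$-net of size $e^{O(d\log d)}$. By a union bound and (2), w.h.p. $\ell\le\ell(\Theta^*)-cN/2$ on this set. ∎

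Fix $T\subset[K]$ and $\emptyset\ne S\subsetneq[K]$, and put
$$g_\Theta(x,Z)=\psi_T(x;\Theta)-\mathbb I\{Z\in S\}.$$
Call a deterministic sequence of sets $\Phi'\subset\Phi$ *rigid* if $\sup_{\Theta\in\Phi'}|(\mathbb P_1-\mathbb P_2)g_\Theta|=o_P(n^{-1/2})$.

**Lemma 9** (obstruction).

*(i) The probability that a rigid set contains no feasible parameter is bounded away from zero if $\varepsilon=O(n^{-1/2})$. It tends to one if $\varepsilon=o(n^{-1/2})$.*

*(ii) If $n\ge d^2\log^3d$, then $\{\Theta\in\Phi:Pg_\Theta^2\le1/(d\log^2d)\}$ is rigid.*

*Proof.* (i) Let $X=\sqrt n\,(\mathbb P_1-\mathbb P_2)\mathbb I\{Z\in S\}$. Its variance is bounded above and away from zero, and it is asymptotically normal after standardization. Uniformly on a rigid set, $K\sqrt n\,\Delta(\Theta)\ge|X|-o_P(1)$. Both claims follow.

(ii) Apply Lemma 7 with $\delta^2=1/(d\log^2d)$. By (2), $v=O(d\log d)$, so both terms of the bound tend to zero. ∎

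For $\Theta^0$ as in Definition 5, let $W$ be a $2K$-dimensional subspace containing all $\mu_k^*$ and $\nu_j$. Write $x=y+z$ with $y\in W$ and $z\in W^\perp$. Then $z$ is standard Gaussian and independent of $y$, and $\psi(x;\Theta^0)$ depends only on $y$.

**Lemma 10** (finding arcs). *Suppose that the centers $\nu_j$ have diameter $O(r)$. Let $y_0$ lie within distance $R\le r$ of a true center. Suppose that $\nu_j$ is a nearest center to $y_0$ and that $\|y_0-\nu_l\|^2-\|y_0-\nu_j\|^2\le2\Lambda_0$. Then both probability bounds in Definition 5 hold with*
$$p=c\,r^{-2K}e^{-R^2/2},\qquad\Lambda=\Lambda_0+\log(3/\xi).$$

*Proof.* Projection onto $W$ preserves the hypotheses, so assume $y_0\in W$. On a ball in $W$ of radius $c/r$ around $y_0$, each affine function $\frac12(\|y-\nu_i\|^2-\|y-\nu_{i'}\|^2)$ is within one of its value at $y_0$. Hence $\psi_j\ge\xi/e$ and $\psi_l\ge\xi e^{-1-\Lambda_0}$ on this ball. The density of $y$ there is at least $ce^{-R^2/2}$. ∎

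## Proof of Proposition 6

**Step 1: blocks.** Let $\omega\to\infty$. For each adjustable arc $\alpha$, with its own $p$ and $\Lambda$, choose a size and an amplitude:
$$\text{(a)}\quad m_\alpha=\Big\lfloor\frac{c_0np}{2K^2}\Big\rfloor,\quad H_\alpha=\frac{\omega e^{\Lambda}\sqrt n}{m_\alpha};\qquad\quad\text{(b)}\quad m_\alpha=\lceil\omega\sqrt n\rceil,\quad H_\alpha=4K^2\Lambda .$$
If $\omega$ grows slowly enough, then in both cases
$$m_\alpha\to\infty,\qquad m_\alpha\le c_0np/(2K^2),\qquad H_\alpha^2m_\alpha/d\to0,$$
and in case (a) also $H_\alpha\to0$.

W.h.p. each group has at least $c_0np/2$ points in the event that defines $\alpha$. Taking the arcs in increasing order of $p$, choose disjoint blocks $B_{s,\alpha}\subset I_s$ of $m_\alpha$ such points, using only the $y_i$. If this fails, choose arbitrary disjoint blocks of these sizes. The number $q$ of blocks is fixed.

**Step 2: decoupling.** Condition on all $y_i$. For a block $B$, let $\bar z_B$ be the mean of its $z_i$. Let $\bar z_B'$ be a fresh independent copy, and put $v_B=\bar z_B-\bar z_B'$. Set $z_i'=z_i-v_B$ for $i\in B$, and $z_i'=z_i$ outside the blocks.

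A Gaussian sample mean is independent of the residuals. So the $z_i'$ are i.i.d. standard Gaussian and independent of all $\bar z_B$. Let $E=\operatorname{span}\{\bar z_B\}$, and let $\chi_i$ be the coordinates of the projection of $z_i'$ in the Gram–Schmidt basis of $E$. Unconditionally, the pairs $(y_i,\chi_i)$ are then i.i.d., with $\chi_i\sim\mathcal N(0,I_q)$ independent of $y_i$.

Let $\mathcal H$ be the set of $h=(h_1,\dots,h_M)$ with each $h_s$ in the unit ball of $\mathbf 1^\perp\subset\mathbb R^K$. By the law of large numbers, $|B|\,\|\bar z_B\|^2/d\to1$, and the $q\times q$ matrix with entries $\sqrt{|B||B'|}\;\bar z_B\cdot v_{B'}/d$ tends to the identity in probability. Hence w.h.p. there is a matrix $U(h)$, linear in $h$ and with rows $u_1,\dots,u_K\in E$, such that for all $h\in\mathcal H$,
$$U(h)\,v_{B_{s,\alpha}}=H_\alpha h_s\ \text{ for all }s,\alpha,\qquad\|U(h)\|_F\le\rho:=C\max_\alpha H_\alpha\sqrt{m_\alpha/d}\to0 .$$

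Let $\psi_i\in\mathbb R^K$ be the assignment vector of $x_i$ when the centers are $\nu_j+u_j$. Let $A=A(h)\in\mathbb R^{K\times q}$ represent $U(h)$ in the basis of $E$, and define
$$\phi_A(y,\chi)=\operatorname{softmax}\Big(\log\pi_j^*-\tfrac12\|y-\nu_j\|^2+A_j\cdot\chi-\tfrac12\|A_j\|^2\Big)_{j\in[K]},\qquad\phi_i=\phi_A(y_i,\chi_i).$$
Then $\psi_i=\phi_i$ outside the blocks, while
$$\psi_{ik}\propto\phi_{ik}\,e^{H_\alpha h_{sk}}\qquad\text{for }i\in B_{s,\alpha}. \tag{3}$$

For a fixed matrix $A$, let $\bar\phi_A$ be the expectation of $\phi_A(y,\chi)$. Apply Lemma 7 on $\{\|A\|_F\le1\}$, with $\delta=1$ and Lipschitz constant $C(1+\|\chi\|)$. Uniformly in $h$, we obtain
$$F_s(h):=\sum_{i\in I_s}\big(\psi_i-\bar\phi_{A(h)}\big)=\sum_\alpha\sum_{i\in B_{s,\alpha}}(\psi_i-\phi_i)+O_P(\sqrt n). \tag{4}$$
If all $F_s(h)$ vanish, the groups have the same mean assignment, so $\Delta=0$.

**Step 3: $F_s$ points outward.** By (3), for $i\in B_{s,\alpha}$,
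$$h_s\cdot(\psi_i-\phi_i)=\frac1{H_\alpha}\sum_k(\psi_{ik}-\phi_{ik})\log\frac{\psi_{ik}}{\phi_{ik}}. \tag{5}$$
Every summand is nonnegative.

Call $i$ *good* if $\|\chi_i\|^2\le4q$. W.h.p. at least half of each block is good. Since $\rho\to0$, a good point has $\phi_{ik}\ge\psi_k(x_i;\Theta^0)/2$ for all $k$ and $h$.

Let $\|h_s\|=1$. Its smallest and largest coordinates differ by at least $K^{-1/2}$. A directed path from the former to the latter contains an arc $\alpha=(j\to l)$ with $h_{sl}-h_{sj}\ge K^{-2}$. Take a good $i\in B_{s,\alpha}$.

- In case (a), one of the log-ratios in (5) with $k\in\{j,l\}$ has absolute value at least $H_\alpha/(2K^2)$. Since $\phi_{ik}\ge e^{-\Lambda}/2$ and $H_\alpha\to0$, expression (5) is at least $ce^{-\Lambda}H_\alpha$.
- In case (b), (3) gives $\log(\phi_{ij}/\psi_{ij})\ge H_\alpha/K^2+\log\phi_{il}\ge2\Lambda$. Since $\phi_{ij}\ge\xi/6$, expression (5) is at least $c$.

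In either case the block contributes at least $c\omega\sqrt n$. By (4), w.h.p.
$$h_s\cdot F_s(h)>0\quad\text{for all }s\text{ and all }h\in\mathcal H\text{ with }\|h_s\|=1. \tag{6}$$

**Step 4: a zero.** Let $\Pi$ be the projection onto the unit ball of $\mathbf 1^\perp$, and note that $F_s(h)\in\mathbf 1^\perp$. By Brouwer's theorem, the continuous map $h\mapsto(\Pi(h_s-F_s(h)))_{s}$ has a fixed point in $\mathcal H$. At this point, $\|h_s\|=1$ would imply $h_s\cdot F_s(h)\le0$, contrary to (6). So every $h_s$ is interior, and every $F_s(h)$ is zero. ∎

## Proof of Theorem 1

Put $t=L/2-r$ and $\tau=Ln^{1/4}d^{-1/2}$, so that $\Gamma=2t_+\min\{1,\tau\}$.

### Sufficiency

Let $\Gamma\to0$. It suffices to find $\Theta^0$ with $\max_k\|\nu_k-\mu_k^*\|\to0$ for which both orientations of every tree edge are adjustable. Proposition 6 and Lemma 8(i) then give $\ell(\hat\Theta)\ge\ell(\Theta^*)-o_P(N)$, and Lemma 8(ii) gives consistency. By passing to subsequences, we may assume that the labeled tree is fixed and that one of the three cases below holds.

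Let $\{k,l\}$ be a tree edge of length $D\le L$. At its midpoint, $\mu_k^*$ and $\mu_l^*$ are nearest centers. Indeed, a nearer center would be at distance less than $D$ from both, and the tree could be shortened. By convexity of Voronoi cells, $\mu_k^*$ is nearest along its half of the edge. Also, the centers have diameter at most $KL$.

**Case 1: $L\tau\to0$.** Take $\Theta^0=\Theta^*$. If $\|y-\mu_k^*\|\le1$, then $\psi_k\ge\xi e^{-1/2}$ and $\psi_l\ge\xi e^{-(L+1)^2/2}$. So we may take $p$ constant and $\Lambda=O(L^2)$. Then $\Lambda^2\sqrt n/d=O(L^2\tau^2)\to0$, and (b) holds.

In the other two cases $L\tau\ge c$. Then $\Gamma\ge ct_+/L$, so $t_+=o(L)$. It follows that
$$L=O(r),\qquad\sqrt n\ge c\,d/r^4. \tag{7}$$
Put $p_0=c\,r^{-2K}e^{\sqrt r}/d$. By (7), $p_0d\to\infty$ and $p_0\sqrt n\to\infty$.

**Case 2: (7) holds and $t_+\to0$.** Let $\delta=t_++r^{-1/2}\to0$. Choose a vector $v$ with $\|v\|\le C\delta$ whose component along each tree edge has absolute value at least $\delta$. A suitably scaled Gaussian vector in the span of the edges has these properties with positive probability.

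Take $\nu_j=\mu_j^*+v$ for all $j$. The squared distance from the midpoint of $\nu_k$ and $\nu_l$ to one of $\mu_k^*,\mu_l^*$ is at most
$$D^2/4-D\delta+\|v\|^2\le(D/2-\delta)^2+o(1)\le r^2-2\sqrt r+o(1).$$
Lemma 10 with $\Lambda_0=0$ gives (a) with $p=p_0$.

**Case 3: (7) holds and $t\ge c$.** Now $\Gamma\to0$ forces $t\tau\to0$. Take $\Theta^0=\Theta^*$. Let $y_0$ be the point of the edge at distance $R=\min\{D/2,\,r-r^{-1/2}\}$ from $\mu_k^*$. Lemma 10 applies with $p=p_0$ and $\Lambda_0=D(D/2-R)=O(Lt)$. Then $\Lambda^2\sqrt n/d=O(t^2\tau^2)\to0$, and (b) holds.

### Necessity

Suppose that $\Gamma\ge2\gamma>0$ along a subsequence. Then $t\ge\gamma$, $t\tau\ge\gamma$ and $Lt\ge2\gamma r$. Deleting the longest tree edge splits $[K]$ into $S$ and $S^c$. True centers on opposite sides are at distance at least $L$.

Take $T=S$ and any $\rho\to0$. Let $\Phi'$ consist of the parameters within distance $\rho$ of $\Theta^*$, with matching labels. By Lemma 9(i), both remaining claims follow once $\Phi'$ is shown to be rigid.

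Let $\Theta\in\Phi'$, let $x=\mu_k^*+\eta$, and let $l$ be on the side opposite to $k$. Write $\mu_l^*-\mu_k^*=Dv_{kl}$ with $\|v_{kl}\|=1$, and put $u_{kl}=(\mu_l-\mu_l^*)-(\mu_k-\mu_k^*)$. Then $\|u_{kl}\|\le2\rho$ and
$$Q:=\tfrac12\big(\|x-\mu_k\|^2-\|x-\mu_l\|^2\big)\le D\,(\eta\cdot v_{kl}-D/2+\rho)+\eta\cdot u_{kl}.$$
Put $\lambda=r+t/2$. If $\eta\cdot u_{kl}\le Lt/4$, then $Q\le D(\eta\cdot v_{kl}-\lambda)$, because $D/2\ge r+t$ and $\rho\le t/4$. We also have $\psi_l\le\min\{1,\xi^{-1}e^{Q/\sigma^2}\}$ and $D/\sigma^2\ge D/2\ge\lambda$. Therefore
$$|g_\Theta(x,k)|\le\sum_{l\text{ opposite to }k}\Big(\xi^{-1}e^{\lambda(\eta\cdot v_{kl}-\lambda)}+\mathbb I\{\eta\cdot u_{kl}>Lt/4\}\Big). \tag{8}$$
The first term does not depend on $\Theta$, and its mean is $\xi^{-1}e^{-\lambda^2/2}\le Cd^{-1}e^{-\gamma r/2}$.

**Large samples: $n\ge d^2\log^3d$.** For fixed $\Theta$, the indicator in (8) has mean at most $\exp(-(Lt)^2/(128\rho^2))\le d^{-2}$. Thus $Pg_\Theta^2\le P|g_\Theta|\le1/(d\log^2d)$ on $\Phi'$, and Lemma 9(ii) applies.

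**Small samples: $n<d^2\log^3d$.** Summed over the $n$ points, the first terms in (8) give $O_P(nd^{-1}e^{-\gamma r/2})=o_P(\sqrt n)$.

For the indicators, Gaussian concentration shows that a fixed nonempty set $I$ of these points violates
$$\Big\|\sum_{i\in I}\eta_i\Big\|\le\sqrt{|I|}\,\Big(\sqrt d+2\sqrt{|I|\log n}\Big)$$
with probability at most $n^{-2|I|}$. So w.h.p. the bound holds for all $I$. Apply it to $I=\{i:\eta_i\cdot u>Lt/4\}$, for any $\|u\|\le2\rho$. This gives
$$\sqrt{|I|}\;Lt/4\le2\rho\Big(\sqrt d+2\sqrt{|I|\log n}\Big).$$
Since $\sqrt{\log n}=O(r)=O(Lt)$ and $\rho\to0$, the last term can be absorbed on the left. Uniformly in $u$,
$$|I|\le\frac{C\rho^2d}{(Lt)^2}=\frac{C\rho^2\sqrt n}{(t\tau)^2}=o(\sqrt n).$$
Hence $\sup_{\Phi'}\mathbb P_s|g_\Theta|=o_P(n^{-1/2})$, and $\Phi'$ is rigid. ∎

## Proof of Theorem 3

### Making Links Strict

A *$\gamma$-link* is a link for which (1) holds with $1-\gamma$ on the right. The next proof adapts the dual update of the Hungarian method (Kuhn 1955).

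**Lemma 11.** *Let $c$ be linked and let $0<\gamma<1$. There is a tuple $c'$ whose $\gamma$-links form a connected graph and which satisfies $\operatorname{cost}(c')\le\operatorname{cost}(c)+O(\gamma)$.*

*Proof.* Replace $\|y-c_j\|^2$ by $q_j(y)=\|y-c_j\|^2+w_j$ in the definition of links, starting from $w=0$. Suppose that the $\gamma$-link graph is disconnected, and let $T$ be a component. Put
$$G_w(y)=\min_{j\notin T}q_j(y)-\min_{j\in T}q_j(y).$$
Call $\theta\in\mathbb R$ a *candidate* if $\kappa(y)+2|G_w(y)-\theta|\le1-\gamma$ for some $y$. The candidates form a nonempty compact set. Add a candidate $\theta$ of least absolute value to every $w_j$ with $j\in T$. This creates a $\gamma$-link between $T$ and $T^c$.

No old $\gamma$-link is lost. Its witness $y$ has $\kappa(y)\le1-\gamma$, so $G_w(y)$ is a candidate and $|\theta|\le|G_w(y)|$. An index that minimized $q_j(y)$ therefore still does. The two ends of the link lie on the same side, so their difference is unchanged.

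To bound $\theta$, use that $c$ is linked: some $y$ has $\kappa(y)+2|G_0(y)|\le1$. Move $y$ a fraction $\gamma$ of the way to its nearest $c_k^*$, obtaining $y'$. Then $G_w(y')-(1-\gamma)G_0(y)$ is a candidate. Since $G_0$ is Lipschitz, $|\theta|\le2\|w\|_\infty+O(\gamma)$.

After fewer than $K$ updates, the graph is connected and $\|w\|_\infty=O(\gamma)$. Subtract $\min_jw_j$ from all weights, and set $c_j'=(c_j,\sqrt{w_j})$ in one more dimension. Then $\|(y,0)-c_j'\|^2=q_j(y)$, which proves both claims. ∎

### Main Proof

**The likelihood.** Let $J(\mu)=\sum_k\pi_k^*\min_j\|\mu_k^*-\mu_j\|^2$. Write $\mu_k^*-\mu_j=\delta_{kj}v_{kj}$ with $\|v_{kj}\|=1$. If $Z_i=k$, then
$$\big|\,\|x_i-\mu_j\|^2-\|\eta_i\|^2-\delta_{kj}^2\big|\le\delta_{kj}^2/r+r\,(\eta_i\cdot v_{kj})^2 .$$
The matrix $N^{-1}\sum_i\eta_i\eta_i^\top$ has operator norm $O_P(1)$ and trace $d+o_P(1)$. The label frequencies converge to $\pi^*$. Hence, uniformly in $\mu$,
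$$\frac1N\sum_i\min_j\|x_i-\mu_j\|^2=d+(1+o_P(1))J(\mu)+O_P(r).$$
Since $\pi_j\ge\xi$, the mixture density is within a factor $\xi$ of its largest component density. Uniformly on $\Phi$, we obtain
$$\frac{\ell(\Theta^*)-\ell(\Theta)}N=\frac d2\big(\log\sigma^2+\sigma^{-2}-1\big)+(1+o_P(1))\frac{J(\mu)}{2\sigma^2}+O_P(r). \tag{9}$$
The first term is at least $cd(\sigma-1)^2$. In particular, $\max_\Phi\ell=\ell(\Theta^*)+O_P(Nr)$. Note also that $J(rc)/2=\operatorname{cost}(c)\log d$ for a tuple $c$.

**Upper bound.** Take a linked tuple and apply Lemma 11. If $c'$ has fewer than $K$ points, add copies of its point nearest to $c_1^*$. The copies are $\gamma$-linked to the original through $y=c_1^*$.

Put $\nu_j=rc_j'$. For a $\gamma$-link with witness $y$, Lemma 10 at $y_0=ry$ gives
$$pe^{-2\Lambda}\ge c\,r^{-2K}d^{-(1-\gamma)}.$$
Since $\sqrt n\ge d$, condition (a) holds, and this condition is symmetric in $j$ and $l$. By Proposition 6 and (9), the ratio in Theorem 3 is at most $\operatorname{cost}(c')+o_P(1)$. We can make $\operatorname{cost}(c')$ arbitrarily close to $V$.

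**Lower bound.** The upper bound and (9) give $|\hat\sigma-1|\le d^{-1/4}$ w.h.p. Fix $\gamma>0$. By (9), it remains to show that w.h.p. no member of
$$\Phi_\gamma=\{\Theta\in\Phi:\ |\sigma-1|\le d^{-1/4},\ J(\mu)\le(V-\gamma)r^2\}$$
is feasible. There are finitely many pairs $(S,T)$, so this follows from Lemma 9 and the following claim.

*For large $d$, every $\Theta\in\Phi_\gamma$ admits $T$ and $\emptyset\ne S\subsetneq[K]$ with $Pg_\Theta^2\le1/(d\log^2d)$.*

Suppose that there is a sequence of counterexamples. After an orthogonal map fixing $\mathbb R^K$, all centers lie in $\mathbb R^{2K}$. Pass to a subsequence on which each $\mu_j/r$ converges or escapes to infinity. The finite limits form a nonempty tuple $c$ with $\operatorname{cost}(c)\le V-\gamma$.

The points of $c$ nearest to a given $c_k^*$ are linked through $y=c_k^*$, so they lie in one component of the link graph. This component cannot be the same for all $k$, since it would then be a linked tuple of cost less than $V$. Let $T$ be the component of $k=1$, and let $S$ be the set of $k$ whose component is $T$. Thus $\emptyset\ne S\ne[K]$.

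Define
$$G^{(d)}(y)=\min_{j\notin T}\|y-\mu_j/r\|^2-\min_{j\in T}\|y-\mu_j/r\|^2 .$$
Both $T$ and its complement contain a convergent center. So $G^{(d)}$ converges locally uniformly to the corresponding function $G$ of $c$. No link leaves $T$, and $\kappa(y)\to\infty$ as $\|y\|\to\infty$. Hence there is $\beta>0$ such that
$$\kappa(y)+2|G(y)|\ge1+2\beta\quad\text{for all }y. \tag{10}$$
In particular, $G$ has no zero on the ball $\|y-c_k^*\|^2\le1+\beta$. It is positive there for $k\in S$ and negative for $k\notin S$.

Given $Z=k$, the projection $y$ of $x/r$ onto $\mathbb R^{2K}$ has density $Cr^{2K}d^{-\|y-c_k^*\|^2}$. It falls outside that ball with probability at most $d^{-1-\beta+o(1)}$. Inside the ball,
$$|g_\Theta|\le\xi^{-1}d^{-|G^{(d)}(y)|/\sigma^2}.$$
By (10), the ball contributes at most $d^{-1-2\beta+o(1)}$ to $Pg_\Theta^2$. Thus $Pg_\Theta^2\le d^{-1-\beta+o(1)}$, a contradiction. ∎

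## Proof of Corollary 4

Let $b=\|c_1^*-c_2^*\|=L/r$. We show that $V=\pi_1^*\pi_2^*(b-2)_+^2$. If $b\le2$, the true centers are linked through their midpoint, so assume $b>2$.

Move $c_1^*$ and $c_2^*$ in the direction of $c_2^*-c_1^*$, by $\pi_2^*(b-2)$ and $\pi_1^*(b-2)$ respectively. The new midpoint is at distance one from $c_2^*$. So the new pair is linked, and its cost is at most $\pi_1^*\pi_2^*(b-2)^2$.

Conversely, let $c$ be linked, and let $\delta_k$ be the distance from $c_k^*$ to a nearest point of $c$. By the Cauchy–Schwarz inequality, $\operatorname{cost}(c)\ge\pi_1^*\pi_2^*(\delta_1+\delta_2)^2$. It suffices to show that $\delta_1+\delta_2\ge b-2$. If the two nearest points are within $1/2$ of each other, this follows from the triangle inequality.

Otherwise, label them $c_1$ and $c_2$. Let $y$ witness their link, and let $h$ be its distance from their bisector. The two squared distances in (1) differ by $2\|c_1-c_2\|h\ge h$. So $\kappa(y)+2h\le1$, which implies $\sqrt{\kappa(y)}+h\le1$.

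Thus some true center, say $c_2^*$, lies within distance one of the bisector. Its reflection in the bisector is within distance two of $c_2^*$ and at distance $\delta_2$ from $c_1$. The triangle inequality gives $b\le\delta_1+\delta_2+2$. ∎
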